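# The Price of Separation and the Value of Old Data in Delayed Sharing Information Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite time-invariant systems with $n$-step delayed sharing are studied under the average cost criterion, with costs in $[0,1]$. Nayyar, Mahajan and Teneketzis showed that the shared data can be replaced by a belief on the delayed state together with partial functions of recent control laws. We ask whether the partial functions, or the shared data altogether, become dispensable when the delay far exceeds the memory of the plant.

If every row of the transition kernel dominates $\kappa$ times every other row, where $\kappa\le 1/2$, the worst-case loss from dropping either has exact order $1/(1+\kappa n)$ for $n\ge2$, although the plant forgets geometrically. Under a Doeblin condition alone, the value of the shared data need not vanish. For every $\alpha\in(0,1)$ we construct a two-controller plant that regenerates with probability $\alpha$ at each step and, from a suitable initial distribution, has zero optimal cost for every finite delay but positive optimal cost without sharing. From the regeneration distribution the value does vanish. It can then decay like $n^{-\gamma}$ for any $\gamma\in(0,1)$ and, with three controllers, at no computable rate.

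## 1 Introduction

### 1.1 Motivation

Under $n$-step delayed sharing, each controller learns the observations and actions of the others $n$ steps late. Witsenhausen [2] asserted that the shared data can be replaced by the belief on the state $n$ steps ago. Varaiya and Walrand [3] confirmed this for $n=1$ and gave a Gaussian counterexample with $n=2$. Nayyar, Mahajan and Teneketzis [1] found a correct replacement, which consists of that belief and certain partial functions of the last $n-1$ control laws. It yields a dynamic program for each finite $n$. They also describe delayed sharing as a link between full sharing and no sharing.

The number of possible partial functions is doubly exponential in $n$. For a plant that forgets its past quickly, two improvements of [1] therefore suggest themselves. One could drop the partial functions and return to Witsenhausen's form. One could also let $n$ grow, and use the dynamic programs of [1] to approximate the problem without sharing. The exponential stability of filters for mixing chains [8] suggests that both errors should be exponentially small in $n$.

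We show that neither is. Under two-sided mixing, both errors have worst-case order $1/n$. Under one-sided minorization, the second need not tend to zero. The reason is that the cost can compel the controllers to preserve information that the plant has lost.

Later work extended the method of [1] to other sharing protocols [4]. Witsenhausen's assertion has also been revisited with control laws that use an additional private belief [5]; such laws are outside the class considered here. Delayed sharing is used to bound the problem without sharing in [6], [7], and the bounds are known to be monotone in $n$ [7]. When all observations are common, a Doeblin-type condition on beliefs makes the long-run value independent of the initial belief [9]. We know of no earlier sharp rate for either error in mixing plants. It is easy to make the second error persist if the plant keeps a hidden bit forever, but our assumptions exclude such plants.

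Several ideas are borrowed. Proposition 1 adapts a concavity argument from centralized average cost problems [10]. Checking one random share of a secret is familiar from two-prover zero-knowledge proofs [13]. Hiding a quantity behind its increments goes back to Kaijser's example [11], and the obstacle to resynchronization in Section 3 resembles the coordinated attack problem [12]. The consistency test in Section 4.2 follows [14], [15].

### 1.2 Notation

We write $X_{a:b}$ for $(X_a,\dots,X_b)$ and use superscripts for controllers. A variable without its superscript denotes the tuple over all controllers. The integers modulo $d$ are $\mathbb Z_d$, the $i$th coordinate of $R$ is $R[i]$, and $\mathbb 1$ denotes an indicator. Whenever $\alpha$ is given, $\beta:=1-\alpha$.

### 1.3 Model

We use the time-invariant version of the model in [1]. There are $K$ controllers, all alphabets are finite, $X_0$ has distribution $\pi$, and
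$$X_t=f(X_{t-1},U_t,V_t),\qquad Y^k_t=h^k(X_{t-1},W^k_t).$$
The initial state and all noise variables are independent, and the noise distributions do not depend on $t$. Let $P(\cdot\mid x,u)$ be the transition kernel. The cost at time $t$ is $c(X_t,U_t)\in[0,1]$.

A *design* with delay $n$ chooses $U^k_t=g^k_t(\Lambda^k_t,\Delta_t)$, where
$$\Delta_t=(Y_{1:t-n},U_{1:t-n}),\qquad \Lambda^k_t=(Y^k_{t-n+1:t},U^k_{t-n+1:t-1}).$$
The case $n=\infty$ is that of no sharing, in which each controller recalls its own entire history. Define
$$J_n:=\limsup_{T\to\infty}\ \frac1T\min_{g}\ \mathbb E^{g}\sum_{t=1}^Tc(X_t,U_t).$$
Then $J_1\le J_2\le\dots\le J_\infty$.

Let $\Theta_t:=\mathbb P(X_{t-n}\mid\Delta_t)$, taken to be constant for $t\le n$. A design is *separated* if it has Witsenhausen's form
$$U^k_t=g^k_t(\Lambda^k_t,\Theta_t).$$
Restricting the minimum to separated designs defines $J^{\rm sep}_n$.

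We consider two forgetting conditions, with constants $\kappa,\alpha\in(0,1)$.

- **Mixing (M):** $P(\cdot\mid x,u)\ge\kappa P(\cdot\mid x',u')$ for all $x,u,x',u'$.
- **Doeblin (D):** there is a distribution $\nu$ with $P(\cdot\mid x,u)\ge\alpha\nu$ for all $x,u$.

Condition (M) implies (D) with $\alpha=\kappa$. Under (D), the state is redrawn from $\nu$ with probability $\alpha$ at every step, whatever the controllers do.

### 1.4 The results

Our point of departure is the following.

**Structural Result (Nayyar, Mahajan and Teneketzis [1]).** *For every finite horizon and delay, some optimal design has the form $U^k_t=g^k_t(\Lambda^k_t,\Theta_t,r^{1:K}_t)$. Here $r^k_t$ consists of the laws $g^k_{t-n+1:t-1}$ with the arguments contained in $\Delta_t$ fixed at their realized values.*

The first result determines the price of omitting $r^{1:K}_t$.

**First Result.**

*(a) Under (M), both $J^{\rm sep}_n-J_n$ and $J_\infty-J_n$ are at most $\min\{1,1/(\kappa n)\}$.*

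*(b) There is an absolute constant $c_0>0$ with the following property. For every $\kappa$, some two-controller system satisfying (M) has*
$$J^{\rm sep}_n-J_n=J_\infty-J_n\ \ge\ \frac{c_0(1-\kappa)^3}{1+\kappa n}\qquad\text{for all } n\ge2 .$$
*Its alphabets do not depend on $\kappa$.*

For $\kappa\le1/2$ the bounds match up to an absolute constant, in both parameters. In the system of part (b), separated designs gain nothing from sharing at any delay $n\ge2$.

The second result shows that under (D) the link to the problem without sharing can break.

**Second Result.** *Fix $\alpha\in(0,1)$.*

*(a) For every $\varepsilon>0$, some two-controller system satisfying (D) has*
$$J_n=0\ \text{ for all finite } n,\qquad J_\infty\ge(1-\alpha)^2-\varepsilon .$$

*(b) Every system satisfying (D) has $J_\infty-\lim_nJ_n\le1-\alpha$.*

The system in part (a) has $\pi\ne\nu$. The third result shows that this is necessary, and that removing it restores convergence without restoring a rate.

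**Third Result.** *Fix $\alpha\in(0,1)$, and consider systems satisfying (D) with $\pi=\nu$.*

*(a) Every such system has $J_n\to J_\infty$.*

*(b) For every $\gamma\in(0,1)$, one with two controllers has $c_1n^{-\gamma}\le J_\infty-J_n\le c_2n^{-\gamma}$ for all $n$, with constants $c_1,c_2>0$.*

*(c) For rational $\alpha$, there is one with three controllers and rational data for which no computable sequence of rationals tending to zero bounds $J_\infty-J_n$ from above.*

Sections 2, 3 and 4 prove these results. Section 5 treats perfectly observed subsystems, and Section 6 concludes.

## 2 Proof of the first result

### 2.1 The upper bound

Let $v_T(\mu)$ be the optimal total cost over $T$ steps without sharing when $X_0\sim\mu$. Let $w_T$ be its minimum over point masses. The cost of a fixed design is linear in $\mu$, so $v_T(\mu)\ge w_T$.

**Proposition 1.**

1. *We have $J_n\ge w_n/n$ and $w_{S+T}\ge w_S+w_T$.*
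2. *If $P(\cdot\mid x,u)\ge\alpha\mu$ for all $x,u$, then $v_T(\mu)\le w_T+1/\alpha$.*

*Proof.* Fix a design with delay $n$ and condition on $X_0,V_{1:s},W_{1:s}$. This fixes $X_s$ and all data up to time $s$, and hence $\Delta_t$ for $t\le s+n$. The next $n$ control laws then form a design without sharing started at $X_s$, so their expected cost is at least $w_n$. Summing over blocks gives the first claim. The same conditioning with $n=\infty$ gives the second.

For part 2, take an initial state and a design attaining $w_{T+1}$, and condition on $W_1$. Then $U_1$ is fixed, and $X_1$ has distribution $\alpha\mu+\beta\mu'$ for some $\mu'$. By linearity,
$$w_T+1\ \ge\ w_{T+1}\ \ge\ \alpha v_T(\mu)+\beta w_T .$$
Rearranging proves the claim. ∎

To prove part (a) of the First Result, divide time into blocks $(jn,(j+1)n]$. Recursively, let $\mu_j$ be the distribution of $X_{jn}$, and in block $j$ use a design attaining $v_n(\mu_j)$. Each controller uses only its own data from the current block, and these data lie in $\Lambda^k_t$. The design is therefore separated and needs no sharing.

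For $j\ge1$, $\mu_j$ is a mixture of rows of $P$, so (M) gives $P(\cdot\mid x,u)\ge\kappa\mu_j$. By Proposition 1, the block costs at most $w_n+1/\kappa\le nJ_n+1/\kappa$. This proves part (a).

### 2.2 The lower bound

The proof has four stages.

1. We define two rules for the controllers and an auditor that checks them.
2. We embed the auditor in a mixing plant.
3. We show that delayed sharing earns a reward every $n+1$ steps.
4. We show that separated designs, and designs without sharing, make no profit.

#### Stage 1

Controller 1 observes $A_t\in\mathbb Z_2^2$ and controller 2 observes $I_t\in\{1,2\}$. All these variables are independent and uniform. Controller 1 chooses a register value $R_t\in\mathbb Z_2^2$ and a bit $S_t$. Controller 2 chooses $U^2_t\in\{\text{wait},0,1\}$. The rules are:

- **(R1)** $R_t=R_{t-1}+S_{t-1}A_t$ for $t\ge2$.
- **(R2)** $U^2_t=\text{wait}$ if $S_t=0$, and $U^2_t=R_t[1]+R_t[2]$ if $S_t=1$.

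Time $t$ is a *claim* if $S_t=1$ and a *fault* if a rule is broken. Thus, at a claim, controller 2 must name the parity of the register, which is then randomized. A fault is *visible* if (R2) is broken or if (R1) fails in coordinate $I_{t-1}$.

The auditor has a record $M_t\in\{*\}\cup(\{0,1\}\times\{1,2\}\times\mathbb Z_2)$ and a level $L_t\in\{\text{good},\text{neutral},\text{bad}\}$. It starts at $(*,\text{neutral})$. At each step, independently with probability $\alpha$, it is *reset* to this value. Otherwise it proceeds as follows.

- It *objects* if (R2) is broken, or if $M_{t-1}=(s,i,b)$ and $R_t[i]\ne b+sA_t[i]$.
- If it objects or $L_{t-1}=\text{bad}$, then $L_t=\text{bad}$. Otherwise $L_t=\text{good}$ at a claim, and $L_t=L_{t-1}$ at other times.
- It records $M_t=(S_t,I_t,R_t[I_t])$.

Call this the *ideal* auditor and write $L^\circ_t$ for its level. Assign the scores
$$\lambda(\text{bad})=1,\qquad\lambda(\text{neutral})=0,\qquad\lambda(\text{good})=-\beta^2/24 .$$

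#### Stage 2

The plant runs the same auditor, with an additional sign $\xi_t=\pm1$ that stays constant between resets. At time $0$ and at each reset, $(M,L,\xi)$ is drawn afresh. With probability $1/2$ it is set to $(*,\text{neutral},+1)$. Otherwise it is uniform on all $54$ values. The state and cost are
$$X_t=(M_t,L_t,\xi_t,A_{t+1},I_{t+1}),\qquad c=\tfrac12\bigl(1+\xi_t\lambda(L_t)\bigr).$$

Each value $z$ of $(M,L,\xi)$ is drawn with some probability $\nu_0(z)\ge1/108$. In any row of $P$, the probability of $z$ lies between $\alpha\nu_0(z)$ and $\alpha\nu_0(z)+\beta$, and the new observations are uniform and independent of $z$. Hence (M) holds with $\kappa=\alpha/(\alpha+108\beta)$. Given $\kappa$, we therefore take
$$\alpha=\frac{108\kappa}{1+107\kappa}\le108\kappa,\qquad\text{so that }\ \beta\ge\frac{1-\kappa}{108}.\tag{1}$$

Under any design, the actions are functions of the observations. They are therefore independent of the reset times and the draws. After a uniform draw, the sign is symmetric and independent of the level. It follows that
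$$\mathbb E\,c(X_t,U_t)=\tfrac12+\tfrac14\,\mathbb E\,\lambda(L^\circ_t).\tag{2}$$

The belief reveals only one coordinate of the register, in the following sense.

**Proposition 2.** *For $r\ge1$, $\Theta_{r+n}$ is determined by $(S_r,I_r,R_r[I_r])$ and by which times up to $r$ are claims, violations of (R2), and visible faults.*

*Proof.* Given the data up to time $r$, the reset times, the draws and $(A_{r+1},I_{r+1})$ keep their prior distribution. Condition on the time $j\le r$ of the last draw. If $j=r$, the distribution of $X_r$ is fixed.

If $j<r$, the record is $(S_r,I_r,R_r[I_r])$. The level is determined by the drawn level and by the claims and objections in $(j,r]$. After time $j+1$, the objections are exactly the visible faults. At time $j+1$, the auditor checks (R2) and compares the register with the drawn record, unless that record is $*$. The bit $b$ of that record is uniform and independent of the rest of the draw. So the comparison fails with probability $1/2$, whatever the action. ∎

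#### Stage 3

Let controller 1 start with $R_1=0$, obey (R1), and claim at times $1,1+(n+1),1+2(n+1),\dots$. After a claim at $s$, the register is constant on $[s+1,s+n+1]$. Controller 2 learns $R_{s+1}$ at time $s+n+1$, so it can obey (R2).

For $0\le j\le n$, the ideal level at time $s+j$ is good with probability $\beta^{j+1}$, and it is never bad. Bernoulli's inequality $\beta^{-(n+1)}\ge1+(n+1)\alpha/\beta$ gives
$$\frac1{n+1}\sum_{j=0}^n\beta^{j+1}=\frac{\beta(1-\beta^{n+1})}{\alpha(n+1)}\ge\frac{\beta}{1+\alpha n}.$$
By (2),
$$J_n\le\frac12-\frac{\beta^3}{96(1+\alpha n)}.\tag{3}$$

#### Stage 4

Fix a horizon $T$ and a design that either uses no sharing or is separated with $n\ge2$. For a claim $s$, let $\rho(s)$ be the first claim or fault in $(s,T]$, or $\infty$ if there is none. Let $\mathcal G_s$ be generated by $A_{1:s}$, $I_{1:s-1}$ and the reset times before $s$.

**Proposition 3.** *On the event $\{S_s=1\}$, which belongs to $\mathcal G_s$,*
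$$\mathbb P(\rho(s)\text{ is a visible fault}\mid\mathcal G_s)\ \ge\ \tfrac1{12}\,\mathbb P(\rho(s)\le T\mid\mathcal G_s).$$

*Proof.* See Appendix A. ∎

Call a claim $s$ *clean* if $L^\circ_{s-1}\ne\text{bad}$. This event also belongs to $\mathcal G_s$. Let $N$ count the clean claims in $[1,T]$, and let $N'$ count the times in $[1,T]$ at which $L^\circ$ enters the bad level.

Suppose that $s$ is clean and $\rho(s)$ is a visible fault. With conditional probability $\beta^2$, there is no reset at $\rho(s)-1$ or $\rho(s)$. In that case $L^\circ$ enters the bad level during $[s,\rho(s)]$. Each time lies in at most two such intervals, and every claim but the last has $\rho(s)\le T$. Proposition 3 therefore gives
$$\mathbb EN'\ge\frac{\beta^2}{24}(\mathbb EN-1).$$

Each good spell begins at a clean claim and ends no later than the next reset. So the expected time at the good level is at most $\mathbb EN/\alpha$. Each bad spell lasts until the next reset, and the expected overshoot beyond $T$ is at most $1/\alpha$. So the expected time at the bad level is at least $(\mathbb EN'-1)/\alpha$. Consequently,
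$$\mathbb E\sum_{t=1}^T\lambda(L^\circ_t)\ \ge\ \frac1\alpha\Bigl(\mathbb EN'-1-\frac{\beta^2}{24}\mathbb EN\Bigr)\ \ge\ -\frac2\alpha .$$
By (2), $J^{\rm sep}_n$ and $J_\infty$ are at least $1/2$. Obeying the rules and never claiming attains $1/2$. Together with (1) and (3), this proves part (b).

### 2.3 Comparison with the structural result

At a claim $t>1$ in the design of Stage 3 with $n\ge2$, the partial functions $r^1_t$ display the whole register, while $\Theta_t$ displays one coordinate. The register survives any number of resets because controller 1 carries it. The partial functions transmit exactly this information.

For $n=1$, controller 1 knows $I_{t-1}$ when it acts and can alter the unchecked coordinate freely. Proposition 3 then fails, as it must by [3].

## 3 Proof of the second result

### 3.1 General bounds

Assume (D). By Proposition 1 and Fekete's lemma, $w_T/T$ has a limit $w^*$. Moreover, $v_T(\nu)/T\to w^*$ and $\lim_nJ_n\ge w^*$. If $\pi=\nu$, then $J_\infty=w^*$, which proves part (a) of the Third Result.

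For general $\pi$, play a fixed action once and then use a design attaining $v_T(\nu)$. The distribution of $X_1$ dominates $\alpha\nu$, so
$$v_{T+1}(\pi)\le1+\alpha v_T(\nu)+\beta T.$$
Thus $J_\infty\le w^*+\beta$, which proves part (b) of the Second Result.

### 3.2 Counting systems

In the following systems, two controllers must agree on a running sum of common increments. Any correction of the sum risks corrupting the next increment. We include a monitor and a third controller, which are needed only in Section 4.

Let $A_t,B_t$ be uniform on $\mathbb Z_d$. Let $E_t\in\{0,1\}$ equal $0$, a *reset*, with probability $\alpha$. Let $Z_t=(Z^1_t,Z^3_t)$ be auxiliary symbols. These four sequences are i.i.d. and mutually independent. A *monitor* is a finite automaton with initial state $q_0$, update map $\phi$, and an alarm set $\mathcal A$.

The state is $X_t=(M_t,Q_t,G_t,Y_{t+1})$. It contains a record $M_t\in\mathbb Z_d\cup\{*\}$, the monitor state $Q_t$, and a *glitch* bit $G_t$. The observations are
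$$Y^1_t=(A_t,Z^1_t),\qquad Y^2_t=\tilde A_t:=\begin{cases}A_t,&G_{t-1}=0,\\ B_t,&G_{t-1}=1,\end{cases}\qquad Y^3_t=Z^3_t .$$
The actions are $U^1_t=(C_t,H^1_t)$, $U^2_t=\hat C_t$ and $U^3_t=H^3_t$, where $C_t,\hat C_t\in\mathbb Z_d$ and the $H^k_t$ are bits.

If $E_t=0$, then $(M_t,Q_t,G_t)=(*,q_0,0)$. If $E_t=1$, then:

- $M_t=C_t$ and $Q_t=\phi(Q_{t-1},Z_t)$.
- An *alarm* occurs if $(Q_t,H^1_t,H^3_t)\in\mathcal A$.
- $G_t=1$ exactly when there is an alarm, or when $M_{t-1}\ne *$ and $C_t\ne M_{t-1}+A_t$.

Condition (D) holds, with $\nu$ the distribution of the state after a reset. For a parameter $\eta\ge0$, define the error, the loss and the cost by
$$e_t=\mathbb 1\{G_t=1\text{ or }\hat C_t\ne C_t\},\qquad \ell_t=e_t-\eta H^1_t,\qquad c=\frac{\ell_t+\eta}{1+\eta}.$$

Put $C_0=0$. The *regular start* is $(M_0,Q_0,G_0)=(*,q_0,0)$, for which $\pi=\nu$. The *disturbed start* is $(0,q_0,1)$. Let $\mathcal F_s$ be generated by $(A,B,E,Z)_{1:s}$.

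**Proposition 4.** *With delay $n$, let $C_t=C_{t-1}+A_t$ and, for $t>n$,*
$$\hat C_t=C_{t-n}+\tilde A_{t-n+1}+\dots+\tilde A_t .$$
*From either start, $e_t=0$ for $t>n$ unless an alarm occurs in $[t-n,t]$.*

*Proof.* At positive times only alarms cause glitches. If $G_{t-n}=\dots=G_t=0$, all the increments used by controller 2 are correct. ∎

The main step is that, without sharing, no design recovers from a glitch, however long it is given.

**Proposition 5.** *For any design without sharing and any $0\le s<t$,*
$$\mathbb E[e_t\mid\mathcal F_s]\ \ge\ p:=\beta^2-\sqrt{2/d}\qquad\text{on }\{G_s=1\}.$$

*Proof.* See Appendix B. ∎

To prove part (a) of the Second Result, omit the monitor and controller 3, take $\eta=0$ and $d\ge2/\varepsilon^2$, and use the disturbed start. Proposition 4 bounds the total cost by $n$, so $J_n=0$. Proposition 5 with $s=0$ gives $J_\infty\ge\beta^2-\varepsilon$.

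## 4 Proof of the third result

Part (a) was proved in Section 3.1. For parts (b) and (c) we use counting systems with the regular start. Choose $d$ so that $p>0$, and choose a rational $\eta\in(0,p/2]$.

Consider a design without sharing, and let $\tau$ be the time of its first alarm. On $\{\tau=s\}$, Proposition 5 gives $\mathbb E[\ell_t\mid\mathcal F_s]\ge p-\eta\ge\eta$ for all $t>s$. Since $\ell_t\ge-\eta H^1_t$ always,
$$\mathbb E\sum_{t=1}^T\ell_t\ \ge\ \eta\sum_{t=1}^T\Bigl[(T-t)\,\mathbb P(\tau=t)-\mathbb P(H^1_t=1,\ \tau\ge t)\Bigr].\tag{4}$$
Thus, without sharing, an alarm is paid for until the horizon. With delay $n$ it causes at most $n+1$ errors.

### 4.1 Power laws

Omit controller 3 and drop the superscripts on $Z$ and $H$. Let $Z_t$ be a bit with $\mathbb P(Z_t=0)=\beta^\gamma$. The monitor has $q_0=0$ and $\phi(q,z)=\max(q,z)$. It raises an alarm when $Q_t=H_t=1$.

Each time with $Z_t=1$ begins a new *stretch*. Stretches have mean length $b:=1/(1-\beta^\gamma)$. Let $N_t\ge1$ be the position of $t$ in its stretch, with $N_t=\infty$ before the first stretch. Then $Q_t=1$ exactly when $N_t<\infty$ and the last $N_t$ steps contain no reset. Also,
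$$\mathbb P(m<N_t<\infty)\le\beta^{\gamma m},\qquad \mathbb P(N_t>m)=\beta^{\gamma m}\ \text{ for } t\ge m.\tag{5}$$

*With delay $n$.* Use Proposition 4 with $H_t=\mathbb 1\{N_t>m\}$. The probability of an alarm at any given time is at most $\beta^m\beta^{\gamma m}$. The average loss is therefore at most
$$\beta^{\gamma m}\bigl((n+1)\beta^m-\eta\bigr).$$
For the least $m$ with $(n+1)\beta^m\le\eta/2$, this is at most
$$-\frac\eta2\Bigl(\frac{\beta\eta}{2(n+1)}\Bigr)^{\gamma}.\tag{6}$$

*Without sharing.* Let $O_t$ be the event that $\tau\ge t$, $N_t<\infty$, and $t$ is the first time in its stretch with $H_t=1$. Given the sequences $A$ and $Z$, this event depends only on resets before the stretch. Hence
$$\mathbb P(\tau=t)\ge\mathbb E\bigl[\mathbb 1_{O_t}\beta^{N_t}\bigr].$$

A time $t\le\tau$ with $H_t=1$ either precedes the first stretch or lies in the same stretch as some $t'\le t$ for which $O_{t'}$ occurs. Given $\mathcal F_{t'}$, the part of that stretch from $t'$ onward has mean length $b$. So
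$$\sum_{t\le T}\mathbb P(H_t=1,\tau\ge t)\le b+b\sum_{t\le T}\mathbb P(O_t).$$
Substituting both estimates in (4) gives
$$\mathbb E\sum_{t=1}^T\ell_t\ \ge\ -\eta b-\eta b\sum_{t=1}^T\mathbb P\bigl(N_t<\infty,\ (T-t)\beta^{N_t}<b\bigr).$$
By (5), $\mathbb P(N_t<\infty,\ \beta^{N_t}<x)\le(x/\beta)^\gamma$ for all $x>0$. The total expected loss is thus at least $-O(T^{1-\gamma})$, uniformly over designs.

Both controllers can count from zero with $H_t=0$, which gives loss zero. Hence $J_\infty=\eta/(1+\eta)$, and (6) gives $J_\infty-J_n\ge c_1n^{-\gamma}$. We have also shown that $v_n(\nu)\ge nJ_\infty-O(n^{1-\gamma})$. By Proposition 1,
$$J_n\ge\frac{v_n(\nu)-1/\alpha}{n}\ge J_\infty-c_2n^{-\gamma}.$$
This proves part (b).

### 4.2 No computable rate

We use the following theorem of Post [16]. There are a finite alphabet $\Sigma$, finitely many reversible rules for replacing one subword by another, and a word $z_0$, such that the set $\mathcal H$ of words transformable into $z_0$ is undecidable.

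Let $\mathcal H_m$ contain the words transformable into $z_0$ by a chain in which every word has length less than $m$. This finite set is computable from $m$. Put $a=|\Sigma|+1$ and
$$\Omega=\sum_{z\in\mathcal H}a^{-|z|-1},\qquad \Omega_m=\sum_{z\in\mathcal H_m}a^{-|z|-1},$$
so that $\Omega_m\uparrow\Omega$.

Let $Z^1_t$ and $Z^3_t$ be independent and uniform on $\Sigma\cup\{\#\}$. Let $\omega^k_t$ be the word after the last $\#$ in $Z^k_{1:t}$, or the whole sequence if there is no $\#$. For $t\ge m$ we have $\mathbb P(\omega^1_t\in\mathcal H_m)=\Omega_m$. Call a stream *ready* if it has shown $\#$ after the last reset, counting time $0$ as a reset. The monitor raises an alarm in two cases:

- Stream 1 is ready, $\omega^1_t=z_0$, and $H^1_t=1$.
- Both streams are ready, their words are equal or one replacement apart, and $H^1_t\ne H^3_t$.

A finite automaton can check these conditions on the words. It guesses where the two words begin and where the replacement occurs. It compares the prefixes with a bounded lag and the suffixes with no lag. Determinization gives the monitor.

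*With delay $n>|z_0|$.* Use Proposition 4 with $H^k_t=\mathbb 1\{\omega^k_t\notin\mathcal H_n\}$. An alarm then requires a word of length at least $n$. The average loss is at most
$$-\eta(1-\Omega_n)+2(n+1)(1-1/a)^n.\tag{7}$$

*Without sharing.* Fix $m$. For $t>m$, let $F_t\in\mathcal F_{t-m}$ be the event that some value of $Y^1_{t-m+1:t}$ would give $\omega^1_t\in\mathcal H_m$ and $H^1_t=1$.

On $F_t$, take a chain $z_j,\dots,z_0$ from that word, with all lengths less than $m$. For each word of the chain and each $k\in\{1,3\}$, choose a value of $Y^k_{t-m+1:t}$ that produces it. For $z_j$ and $k=1$, use the value above. Let $\chi^k(z_i)$ be the resulting answer $H^k_t$. The list
$$\chi^1(z_j),\ \chi^3(z_j),\ \chi^1(z_{j-1}),\ \chi^3(z_{j-1}),\ \dots,\ \chi^1(z_0)$$
begins with $1$. Either it ends with $1$ or two neighbors differ. In both cases, some value of $(A,Z)_{t-m+1:t}$ causes an alarm at $t$ if these $m$ steps contain no reset. With $\delta=(\beta/(da^2))^m$, it follows that
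$$\delta\,\mathbb P(F_t,\ \tau>t-m)\le\mathbb P(t-m<\tau\le t).$$
The right side sums over $t$ to at most $m$. Therefore
$$\sum_{t\le T}\mathbb P(H^1_t=1,\ \tau\ge t)\le m+m/\delta+T(1-\Omega_m).$$
Apply (4), and let first $T$ and then $m$ tend to infinity. The optimal average loss is at least $-\eta(1-\Omega)$. Comparing with (7),
$$\eta(\Omega-\Omega_n)\le(1+\eta)(J_\infty-J_n)+2(n+1)(1-1/a)^n .$$

Suppose a computable sequence tending to zero bounded $J_\infty-J_n$. Given a word $z$, we could then find $n$ with $\Omega-\Omega_n<a^{-|z|-1}$. For that $n$, $z\in\mathcal H$ if and only if $z\in\mathcal H_n$. This contradicts Post's theorem and proves part (c).

## 5 A Special Case: Perfectly Observed Subsystems

In the model of Aicardi, Davoli and Minciardi [17], the state is a vector and each controller observes its own component exactly. The dynamic program of [1, Section 4] then has finitely many states. This does not improve the behavior for long delays.

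**Corollary.** *The examples in the Second and Third Results exist in this model, with one additional controller.*

*Proof.* In a counting system, each controller already observes a component of the state exactly. Add a controller that observes $(M,Q,G)$ and has a single action. The costs without sharing, including $v_T$ and $w_T$, are unchanged. Every design used for finite $n$ remains available, and Proposition 1 still applies. ∎

## 6 Conclusion

For mixing plants, the partial functions of [1] are worth order $1/(1+\kappa n)$ per step in the worst case, for $n\ge2$ and $\kappa\le1/2$. Under a Doeblin condition, the finite-delay optimal costs can fail to approach the cost without sharing, or approach it at no computable rate.

The examples are worst-case constructions with noiseless sensors, and the constant $c_0$ is small. We have not closed the gap between $(1-\alpha)^2$ and $1-\alpha$ in the Second Result. We also do not know whether $J^{\rm sep}_n-J_n$ tends to zero under (D) alone.

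## Appendix A: Proof of Proposition 3

Condition throughout on $\mathcal G_s$, with $S_s=1$.

**Step 1: faults are likely.** Fix all observations except $A_{s+1}$. Its four values give four equally likely runs that agree up to time $s$. Suppose $\rho(s)$ is finite in some run, and let $t$ be its least value over the four. We show that some run has a fault at $t$.

Suppose not. Then no run has a fault in $(s,t]$ or a claim in $(s,t)$. By (R1), the register equals $R_s+A_{s+1}$ throughout $(s,t]$, so the runs have the four different register values. Controller 2 waits throughout $(s,t)$, so its own history at time $t$ is the same in all runs.

If there is no sharing, or if $t-n\le s$, controller 2 takes the same action at $t$ in all runs. Otherwise, by Proposition 2, its action depends on the run only through coordinate $I_{t-n}$ of the register. In either case, every run has a partner of opposite parity in which controller 2 acts identically.

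Some run has a claim at $t$, and in it controller 2 names the correct parity. In the partner run the same action breaks (R2), whether or not there is a claim. This is a contradiction. Therefore
$$\mathbb P(\rho(s)\text{ is a fault})\ge\tfrac14\,\mathbb P(\rho(s)\le T).$$

**Step 2: at least a third of this probability is visible.** Let $p_t$ and $p'_t$ be the probabilities that $\rho(s)=t$ and $t$ is a visible or an invisible fault, respectively. Put $p_s=0$.

Take an outcome counted by $p'_t$ and switch the value of $I_{t-1}$. This map is injective and preserves the conditional measure, because $t-1\ge s$. Since $n\ge2$, it changes no action of controller 1 up to time $t$. It changes no action of controller 2 up to time $t-2$.

If $t-1>s$ and (R2) now fails at $t-1$, then $\rho(s)=t-1$ is a visible fault. Otherwise $\rho(s)=t$ still holds, and (R1) now fails in the checked coordinate. Thus $p'_t\le p_{t-1}+p_t$. Summing gives $\sum_t(p_t+p'_t)\le3\sum_tp_t$, and Step 1 completes the proof. ∎

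## Appendix B: Proof of Proposition 5

Condition throughout on $\mathcal F_s$, with $G_s=1$. Without sharing, $C_r$, $H^1_r$ and $H^3_r$ are functions of $(A,Z)_{1:r}$, and $\hat C_t$ is a function of $\tilde A_{1:t}$.

Call $r\in(s,t]$ a *correction* if $C_r\ne C_{r-1}+A_r$. Let $\sigma$ be the last time $r\in[s,t]$ that is a correction or has $G_r=1$. Define
$$\mathcal E=\{G_\sigma=1,\ \sigma<t,\ \hat C_t=C_t\}.$$
If $G_\sigma=1$ and $\mathcal E$ fails, then $e_t=1$. It therefore suffices to prove that $\mathbb P(G_\sigma=1)\ge\beta^2$ and $\mathbb P(\mathcal E)\le\sqrt{2/d}$.

**Step 1: the last correction causes a glitch.** Fix the sequences $A$ and $Z$. They determine the corrections and are independent of the resets. If there is no correction, then $G_\sigma=1$.

Otherwise let $r$ be the last correction. With probability at least $\beta^2$, both $E_r=1$ and $M_{r-1}=C_{r-1}$. For $r=s+1$, the second condition already follows from $G_s=1$. When both hold, $G_r=1$, and hence $G_\sigma=1$.

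**Step 2: two copies consistent with the same observations.** Now fix instead the sequences $E$ and $Z$. Then $C_r$ and $G_r$ are functions of $A_{s+1:r}$. Given the past, $A_r$ and $\tilde A_r$ are uniform. They are equal if $G_{r-1}=0$ and independent otherwise.

We may therefore generate the process in the opposite direction. Take independent uniform variables $\tilde A_r,D_r,D'_r$ for $s<r\le t$, and set
$$A_r=\begin{cases}\tilde A_r,&G_{r-1}=0,\\ D_r,&G_{r-1}=1.\end{cases}$$
Construct a second copy $(A',C',G',\sigma')$ from the same $\tilde A$, with $D'$ in place of $D$. Given $\tilde A$, the copies are independent and identically distributed, and they share the guess $\hat C_t$. By Jensen's inequality and symmetry,
$$\mathbb P(\mathcal E)^2\le\mathbb P(\mathcal E\cap\mathcal E')\le2\sum_{r=s}^{t-1}\mathbb P\bigl(G_r=1,\ \sigma=r,\ \sigma'\le r,\ C_t=C'_t\bigr).\tag{8}$$

**Step 3: the copies rarely agree.** On the $r$th event in (8), neither copy has a correction or a glitch after time $r$. So $A_j=A'_j=\tilde A_j$ for $r+2\le j\le t$, and $C_t=C'_t$ forces
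$$A'_{r+1}=C_r+A_{r+1}-C'_r.\tag{9}$$

Condition on all the generating variables except $\tilde A_{r+1}$ and $D'_{r+1}$. This determines both copies up to time $r$. If $G_r=1$, the first copy uses neither omitted variable, so its entire trajectory is determined, including $\sigma$. The right side of (9) is then fixed. The left side is one of the two omitted variables, selected by $G'_r$, and is uniform.

The $r$th term of (8) is thus at most $\mathbb P(\sigma=r)/d$. Summing gives $\mathbb P(\mathcal E)^2\le2/d$. This holds for every value of $E$ and $Z$, so $\mathbb P(\mathcal E)\le\sqrt{2/d}$ after averaging. ∎
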